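# Certified Reinforcement Learning for Constrained Recurrence Without Identifying End Components

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrence objective asks a Markov decision process (MDP) to return to a target set infinitely often. Wagner, Witzman and Ong optimise one such objective subject to another with $\tilde O(1/p+B/\epsilon^2)$ samples per state-action pair. Here $p$ bounds the transition probabilities inside end components from below, and $B$ bounds the transient time of every deterministic stationary policy. We show that neither bound is needed. Our algorithm takes no structural parameter as input and uses $\tilde O(1/\lambda+1/\kappa+T/\epsilon^2)$ samples, where $\lambda\ge 1/B$ is a one-step escape probability, and $\kappa\ge p$ and $T\le B$ are the bottleneck and running time of a single comparator. All three can equal $1$ whilst $1/p$ and $B$ are arbitrarily large. The algorithm certifies its output. Under a threshold $q$ with margin $\zeta$, it is exactly feasible with leading term $T(1-q)/(\epsilon\zeta)^2$. The results extend to any fixed number of $\omega$-regular objectives, and lower bounds match each term up to logarithmic factors.

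## 1 Introduction

Many tasks never end: a robot should keep inspecting a site, and should also keep returning to recharge. The constrained recurrence problem maximises the probability of one such event subject to a lower bound on that of another.

The best known guarantee with a generative model is due to Wagner, Witzman and Ong (2025), henceforth WWO. They recover the maximal end components (MECs), collapse them, and call a constrained average-reward learner. Given a transient time bound $B$, this takes $\tilde O(1/p+B/\epsilon^2)$ samples per state-action pair and violates the constraint by at most $\epsilon$. They leave open $\omega$-regular objectives, multiple constraints and exact feasibility.

Their rate is optimal in terms of $p$ and $B$, but these parameters are fragile. One rare and harmless transition makes $1/p$ huge, and one slow and useless policy can make $B$ exponential in the number of states. The first defect is inherent in recovering the MECs.

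We therefore do not recover them. Our learner commits to regions that look closed in the data. It may leave such a region infinitely often through transitions it has never seen, and we show that it still wins almost surely.

**Contributions.** First, we replace $p$ and $B$ by parameters that are never worse and can be arbitrarily better (Proposition 4). Second, we compute a certified inner approximation of the achievable probability vectors (Theorem 10). For recurrence, the certificates are valid after $\tilde O(B)$ samples, whatever $p$ is. This yields the rates below and answers the three questions of WWO for a fixed number of constraints (Corollary 11). Third, we prove nearly matching lower bounds (Theorem 12).

| | Samples per pair | Structural input | Violation |
|---|---|---|---|
| WWO | $\tilde\Theta(1/p+B/\epsilon^2)$ | $B$ | $\epsilon$ |
| Cor. 11(1) | $\tilde\Theta(1/\lambda+1/\kappa+T/\epsilon^2)$ | none | $\epsilon$ |
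| Cor. 11(2), wider comparator class | $\tilde\Theta(1/\kappa+B/\epsilon+T/\epsilon^2)$ | none | $\epsilon$ |
| Cor. 11(3), tight for $q\ge 3/4$ | $\tilde\Theta(1/\lambda+1/\kappa+T(1-q)/(\epsilon\zeta)^2)$ | none | $0$ |

*Table 1: Rates for recurrence with one constraint.*

**Related Work.** Earlier guarantees for $\omega$-regular objectives use the least positive transition probability $p_{\min}$ (Voloshin et al. 2022) or a recurrence time (Perez et al. 2024). Ashok et al. (2019) use $p_{\min}$ to detect end components, and Svoboda et al. (2024) learn reachability given an expected conditional distance. Exact feasibility costs a factor $\zeta^{-2}$ for discounted and average rewards (Vaswani et al. 2022; Wei et al. 2025).

We borrow several ideas. Reducing long-run objectives to a decision to commit is standard in verification (Etessami et al. 2008) and is used by WWO. Step costs appear in shortest-path learning (Tarbouriech et al. 2021). Pessimism gives single-policy bounds in offline learning (Zurek et al. 2025), and lower confidence bounds can replace prior knowledge (Zurek and Chen 2025). Lemma 6 uses the absorbing-state construction of Agarwal et al. (2020), and avoids a covering argument by monotonicity, as do Zurek and Chen (2026).

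## 2 Background

Let $\mathcal M=(S,A,\mathrm{Act},s_0,P)$ be a finite MDP. We write $P_{s,a}$ for the successor distribution, $P_{s,a}f$ for the mean of $f$ under it, and $X_0,X_1,\dots$ for the states of a run. Policies may be history-based, randomised and mixed. Vector inequalities are coordinatewise, and $v(x):=x(1-x)$.

**Generative Models.** The learner knows everything except $P$, and may draw independent samples from any $P_{s,a}$. A *batch* consists of $n$ samples for each pair.

**Regions and End Components.** A *region* $\mathcal R$ is a set $U\subseteq S$ with a non-empty set $\mathrm{Act}_{\mathcal R}(s)\subseteq\mathrm{Act}(s)$ for each $s\in U$. A *path in $\mathcal R$* has positive probability, uses only these states and actions, and may have length zero. The *leak* of $\mathcal R$ is the maximum of $P_{s,a}(S\setminus U)$ over its pairs, and $\mathcal R$ is *closed* if its leak is $0$. Its *patrol* plays uniformly on $\mathrm{Act}_{\mathcal R}(s)$ inside $U$, and uniformly on $\mathrm{Act}(s)$ outside.

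An *end component* (EC) is a non-empty, closed, strongly connected region, and a MEC is a maximal one. Under any policy, the pairs used infinitely often form an EC almost surely (de Alfaro 1997, Thm. 3.2). Let $p_{\mathcal M}$ be the least positive transition probability of a pair in an EC.

**Transient Time.** Let $B_{\mathcal M}$ be the largest expected time to reach a recurrent state, over all deterministic stationary policies and initial states (Zurek and Chen 2024). If this is $0$, we set $B_{\mathcal M}=1$.

## 3 Constrained Recurrence Problems and Their Parameters

**Problem Statement.** A run satisfies a pair $(G,F)$ of state sets if it visits $G$ finitely often and $F$ infinitely often. A *Rabin objective* is a disjunction of at most $r$ pairs. Recurrence is the single pair $(\emptyset,F)$. Given $d$ objectives with satisfaction probabilities $J(\pi)=(J_1(\pi),\dots,J_d(\pi))$, we consider
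$$\max_\pi J_1(\pi)\quad\text{s.t.}\quad J_j(\pi)\ge q_j\quad(2\le j\le d).$$
A policy is *$\epsilon$-optimal* if it falls short of the optimum and of each threshold by at most $\epsilon$.

WWO treat two recurrence objectives. General $\omega$-regular objectives reduce to our problem by a product with deterministic Rabin automata. Sample counts and parameters then refer to the product.

A *goal* $\gamma$ selects a set $I_\gamma\subseteq[d]$ and one pair from each objective in $I_\gamma$. Its *targets* are the selected sets $F$, and $G_\gamma$ is the union of the selected sets $G$. A run *meets* $\gamma$ if it satisfies all selected pairs. There are at most $(r+1)^d$ goals.

**Parameters.** The first parameter measures how nearly closed a misleading region can be.

**Definition 1 (Lure).** Let $\mathcal R$ be a region containing $t$, and let $\gamma$ be a non-empty goal. Call $(\mathcal R,t)$ *promising* if $\mathcal R$ avoids $G_\gamma$ and each of its states has paths in $\mathcal R$ to $t$ and to every target. It is a *lure* if, nevertheless, the patrol started at $t$ meets $\gamma$ with probability below $1$. Let $\lambda_{\mathcal M}$ be the least leak of a lure, or $1$ if there is none.

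The other two parameters concern only the comparator.

**Definition 2 (Anchor).** Let $\kappa\in(0,1]$. In a closed region with states $U$, a set $Z$ is *$\kappa$-accessible* if for every non-empty $U'\subseteq U\setminus Z$ some pair $(s,a)$ of the region has $s\in U'$ and $P_{s,a}(S\setminus U')\ge\kappa$.

A state $t$ is *$\kappa$-winning* for $\gamma$ if it lies in a closed region avoiding $G_\gamma$ in which every target is $\kappa$-accessible. It is a *$\kappa$-anchor* if the region can be chosen so that $\{t\}$ is $\kappa$-accessible too. For the empty goal, every state is both.

For instance, if $Z$ can be reached within the region in expected time $D\ge1$ from every state, then it is $1/D$-accessible, however small individual probabilities are.

**Definition 3 (Plan).** A *plan* is a policy that halts at a stopping time $\tau$ and declares a goal $\gamma$. Its *payoff* is $y_j:=\mathbb P[j\in I_\gamma]$. A *rule* is a deterministic stationary plan.

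For $T\ge1$, a vector $u\in[0,1]^d$ is *$(\kappa,T)$-achievable* if some plan with $y\ge u$ and $\mathbb E\tau\le T$ always halts at a $\kappa$-anchor of the declared goal. It is *weakly $(\kappa,T)$-achievable* if this holds with $\kappa$-winning states instead.

For recurrence objectives, let $\kappa_{\mathcal M}\ge p_{\mathcal M}$ be the largest $\kappa\le1$ for which each target is $\kappa$-accessible in every MEC it intersects.

**Proposition 4 (Comparison).**

1. For recurrence objectives, $\lambda_{\mathcal M}\ge1/B_{\mathcal M}$. For Rabin objectives, $\lambda_{\mathcal M}\ge\min\{p_{\mathcal M},1/B_{\mathcal M}\}$. In both cases $\lambda_{\mathcal M}\ge p_{\min}$.
2. For every policy $\pi$, the vector $J(\pi)$ is $(p_{\mathcal M},B_{\mathcal M})$-achievable. For recurrence objectives it is also weakly $(\kappa_{\mathcal M},B_{\mathcal M})$-achievable.

The gaps in this comparison are unbounded.

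**Example 5.** Let the target be $\{t\}$. One action at $s_0$ leads to $t$ or to a sink with equal probability. State $t$ loops, except that with probability $\xi$ it moves to a state $t'$, which returns to $t$. A second action at $s_0$ enters a ladder of $m$ rungs. Each rung moves up or falls to the first rung with equal probability, and the top leads to the sink.

Here $p_{\mathcal M}\le\xi$ and $B_{\mathcal M}\ge2^m$, and deciding whether $t'$ lies in an EC takes $\Omega(1/\xi)$ samples. Yet there are no lures, and the optimum is $(1,1)$-achievable.

## 4 Warm-Up: Constrained Stopping

Suppose we are given a *menu* $\Gamma$. It offers at each state $s$ a set $\Gamma(s)$ of goals, including the empty one. A plan *respects* $\Gamma$ if it declares only offered goals. For $\delta\in(0,1)$, put
$$\iota:=\ln\frac{8d\,|S|^2|A|\,(r+1)^d(n+1)^{d+1}}{\delta},\qquad b:=\frac{\iota}{n}.$$

**Charging for Time.** For $g:S\to[0,1]$ and the empirical kernel $\hat P$ of a batch, consider
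$$\hat V(s)=\max\Big\{g(s),\ \max_{a\in\mathrm{Act}(s)}\hat P_{s,a}\hat V-2b\Big\}.\tag{1}$$
Here states without actions are allowed. The *greedy rule* halts where $\hat V=g$ and otherwise plays a maximising action. The step cost $2b$ pays for the sampling error without reference to a horizon. In the next lemma, means and variances refer to the true kernel.

**Lemma 6.** Equation (1) has a unique solution, with values in $[0,\max g]$. For fixed $g$, with probability at least $1-2|S||A|e^{-\iota}$:

1. The greedy rule has $\mathbb E\tau<\infty$ and $\hat V(s_0)\le\mathbb E g(X_\tau)+\operatorname{Var}g(X_\tau)-b\,\mathbb E\tau/3$.
2. For every plan with $\mathbb E\tau<\infty$ and every random variable $0\le Y\le g(X_\tau)$, we have $\hat V(s_0)\ge\mathbb EY-\operatorname{Var}Y-9b\,\mathbb E\tau$.

We use this lemma both to propose rules and to certify them.

> **Algorithm 1: C-Stop.** *Input:* a menu $\Gamma$ and two batches.
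>
> 1. For each $\theta\in\{0,\frac1n,\dots,1\}^d$ with $\sum_j\theta_j\le1$, solve (1) on the first batch with $g_\theta(s)=\max_{\gamma\in\Gamma(s)}\sum_{j\in I_\gamma}\theta_j$. Let $\sigma_\theta$ be the greedy rule, declaring a maximising goal. Let $\Sigma$ be the set of these rules.
> 2. For each $\sigma\in\Sigma$, $j\in[d]$ and $\beta\in\{2^{-4},\dots,2^{-n-3}\}$, delete all actions not played by $\sigma$. Put $g(s)=\beta$ if $\sigma$ halts at $s$ with $j\in I_\gamma$, and $g(s)=0$ otherwise. Solve (1) on the second batch. Let $\ell_{j,\beta}(\sigma)$ be the $x\in[0,1]$ with $\beta x+\beta^2v(x)=\hat V(s_0)$.
> 3. Return $\Sigma$ and $\ell_j(\sigma):=\max_\beta\ell_{j,\beta}(\sigma)$.

Extend $\ell$ linearly to distributions $\nu$ on $\Sigma$. Below, $C$ and $C'$ are universal constants.

**Proposition 7.** For a fixed menu, with probability at least $1-\delta/4$:

1. Every $\sigma\in\Sigma$ halts almost surely, and $\ell(\sigma)\le y(\sigma)$.
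2. Whenever a plan respecting $\Gamma$ has $y\ge u\ge0$ and $\mathbb E\tau\le T$, with $T\ge1$, some $\nu$ satisfies
$$\ell_j(\nu)\ge u_j-C\big(\sqrt{v(u_j)\,bT}+bT\big)\quad\text{for all }j.\tag{2}$$

## 5 Reducing Constrained Recurrence to Constrained Stopping

It remains to learn a menu, and a way of meeting each goal on it.

**Viable Sets.** Fix a batch, a set $G\subseteq S$ and a family $\mathcal Z$ of at most $d+1$ state sets. A pair $(s,a)$ is *$W$-safe* if $s$ and all samples of $(s,a)$ lie in $W$. A set $W\subseteq S\setminus G$ is *viable* if each of its states has a $W$-safe action and, for each $Z\in\mathcal Z$, a path to $Z$ along observed transitions of $W$-safe pairs.

Unions of viable sets are viable, so there is a largest one, $\hat W$. It is the classical almost-sure winning set of the sample graph, and is found by repeatedly deleting offending states. With its safe pairs it forms a region $\hat{\mathcal R}(G,\mathcal Z)$.

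Although $\hat W$ has exponentially many possible values, it is almost closed. The reason is that when $s\in\hat W$, the set $\hat W$ can be computed without the samples at $s$.

**Lemma 8.**

1. With probability at least $1-|S||A|e^{-\iota}$, the region $\hat{\mathcal R}(G,\mathcal Z)$ is empty or has leak below $b$.
2. Fix a closed region avoiding $G$ in which every $Z\in\mathcal Z$ is $b$-accessible. With probability at least $1-(d+1)|S|e^{-\iota}$, all its states lie in $\hat W$.

**Menus and Continuations.** For a non-empty goal $\gamma$, let $\hat{\mathcal R}_\gamma$ be the region obtained from $G_\gamma$ and the family of targets. Let $\hat{\mathcal R}_{\gamma,t}$ be obtained by adding $\{t\}$ to that family.

- The *cautious* menu offers $\gamma$ at $t$ if $t$ lies in $\hat{\mathcal R}_{\gamma,t}$. Its *continuation* is the patrol of that region.
- The *bold* menu offers $\gamma$ at every state of $\hat{\mathcal R}_\gamma$. Let $K$ be the union of the bottom strongly connected components of the observed graph of $\hat{\mathcal R}_\gamma$. Inside the region, the continuation plays the first action of a shortest path to $K$ in that graph. Outside, it plays a fixed action at each state. On reaching $K$, it switches to the cautious continuation.

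For the empty goal the continuation is arbitrary.

**Proposition 9.** With probability at least $1-3\delta/4$, for all goals $\gamma$:

1. The cautious menu offers $\gamma$ at all its $b$-anchors, and the bold menu at all its $b$-winning states.
2. If $b\le\lambda_{\mathcal M}$, then wherever $\gamma$ is offered, the cautious continuation meets it almost surely, and the bold one with probability at least $1-bB_{\mathcal M}$.

## 6 Generative-Model Reinforcement Learning with Certificates

> **Algorithm 2.** *Input:* three batches, a confidence $\delta$ and a slack $\eta\ge0$.
>
> 1. Build the cautious or the bold menu from the first batch.
> 2. Run C-Stop on the other two.
> 3. Maximise $\ell_1(\nu)$ subject to $\ell_j(\nu)\ge q_j-\eta$ for $j\ge2$. Report failure if this is infeasible.
> 4. Return the policy $\pi_\nu$: draw $\sigma\sim\nu$, follow it until it halts, then play the continuation of the declared goal.

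For fixed $d$ the running time is polynomial. Our main result follows from Propositions 7 and 9.

**Theorem 10 (Certified Learning).** With the cautious menu, the following hold together with probability at least $1-\delta$.

1. *Soundness.* If $n\ge\iota/\lambda_{\mathcal M}$, then $J(\pi_\nu)\ge\ell(\nu)$ for every $\nu$.
2. *Completeness.* For every $\kappa\ge\iota/n$, $T\ge1$ and $(\kappa,T)$-achievable $u$, some $\nu$ satisfies
$$\ell_j(\nu)\ge u_j-C\left(\sqrt{\frac{u_j(1-u_j)\,T\iota}{n}}+\frac{T\iota}{n}\right)\quad\text{for all }j.$$

With the bold menu, completeness extends to weakly achievable $u$, and the conclusion of soundness becomes $J_j(\pi_\nu)\ge\ell_j(\nu)-B_{\mathcal M}\iota/n$.

**Corollary 11 (Sample Complexity).** Let $\epsilon\in(0,1)$ and $\lambda_{\mathcal M}\ge\lambda$. Each statement below holds with probability at least $1-\delta$, simultaneously for all $u$ with $u_j\ge q_j$ for $j\ge2$.

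1. Suppose $u$ is $(\kappa,T)$-achievable and
$$n\ge C'\iota\left(\frac1\lambda+\frac1\kappa+\frac T{\epsilon^2}\right).$$
With the cautious menu and $\eta=\epsilon/2$, the output has $J_1\ge u_1-\epsilon$ and $J_j\ge q_j-\epsilon$ for $j\ge2$.

2. The same holds with the bold menu if $u$ is weakly $(\kappa,T)$-achievable and
$$n\ge C'\iota\left(\frac1\lambda+\frac1\kappa+\frac{B_{\mathcal M}}\epsilon+\frac T{\epsilon^2}\right).$$

3. Suppose $d\ge2$, and both $u$ and $(0,q_2+\zeta_2,\dots,q_d+\zeta_d)$ are $(\kappa,T)$-achievable, where $\zeta_j>0$. Let
$$n\ge C'\iota\left(\frac1\lambda+\frac1\kappa+\frac T{\epsilon^2}\max_{j\ge2}\frac{1-q_j}{\zeta_j^2}\right).$$
With the cautious menu and $\eta=0$, the output has $J_1\ge u_1-\epsilon$ and $J_j\ge q_j$ for $j\ge2$.

**Comparison with the Previous Bound.** Suppose $p_{\mathcal M}\ge p$ and $B_{\mathcal M}\le B$. By Proposition 4, part 1 gives the rate $\tilde O(1/p+B/\epsilon^2)$ of WWO, now for Rabin objectives and without knowledge of $B$. The comparison is up to logarithms, since $\iota$ contains a $\ln n$ that their stated tail bound does not.

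For recurrence, the term $1/\lambda$ in part 2 is absorbed by $B_{\mathcal M}/\epsilon$, and $p$ may be replaced by $\kappa_{\mathcal M}$. Rare transitions inside MECs therefore matter only when they separate states from a target. For example, a MEC with uniform transitions on $m$ states, half of them targets, has $p=1/m$ but $\kappa=1/2$.

**Stopping Without Knowing $p$.** Given only a lower bound $\lambda\le\lambda_{\mathcal M}$, one can double $n$ and halve $\delta$ in each round. Stop once $b\le\lambda$ and some $\ell(\nu)$ clears the desired thresholds. By Theorem 10, with high probability the resulting policy clears them too, and the procedure stops whenever some policy strictly exceeds them.

## 7 Nearly Matching Lower Bounds

Every term of Corollary 11 is needed, even with adaptive sampling.

**Theorem 12 (Lower Bounds).** Let $h,k\ge1$ be integers, $m=2^h-1$ and $\epsilon\le1/16$. Each row below describes a family of recurrence instances with $\max\{k,2\}$ actions and $O(m)$ states, or $O(m\log B)$ states in row (d). A learner that is $\epsilon$-optimal with probability at least $3/4$ on every member makes $\Omega(mkR)$ queries in expectation on some member.

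| | $\lambda_{\mathcal M}$ | The optimum is | Further conditions | $R$ |
|---|---|---|---|---|
| (a) | $\ge\lambda$ | $(1,h+1)$-achievable | | $1/\lambda$ |
| (b) | $1$ | $(\kappa,h+1)$-achievable | $B_{\mathcal M}\le h+1$ | $1/\kappa$ |
| (c) | $1$ | $(1,T)$-achievable | $B_{\mathcal M}\le T$, $T\ge2h$ | $T/\epsilon^2$ |
| (d) | $1$ | weakly $(\frac12,h+1)$-achievable | $B_{\mathcal M}\le B$, $B\ge12h$ | $B/\epsilon$ |
| (e) | $1$ | $(1,T)$-achievable, as is $(0,q+\zeta)$ | $T\ge2h$, $q\ge\frac34$, $0<\zeta\le1-q$ | $\frac{T(1-q)}{\epsilon^2\zeta^2}$ |

Rows (a)–(d) are unconstrained. In row (e), success also requires exact feasibility at threshold $q$.

## 8 Concluding Remarks

Constrained recurrence can be learned when the end components cannot. The learner pays for exposing lures, for crossing the comparator's bottlenecks, and for the time the comparator takes to commit.

**Limitations.** The factor $\iota$ is linear in $d$. Wang (2026) obtains logarithmic dependence for discounted multi-objective problems, and we have not proved an analogue. Our policies remember where they halted and what they declared, whereas WWO return mixtures of stationary policies.

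## A Optimal Stopping with a Step Cost

Consider (1) with any kernel and any cost $c>0$ in place of $2b$. Iterating its right-hand side from $g$ gives an increasing sequence bounded by $\max g$. The limit is a solution.

Let $V$ be any solution. Under that kernel, $V(X_{i\wedge\tau})-c(i\wedge\tau)$ is a supermartingale for every rule and a martingale for the greedy rule. Since $V$ is bounded, the greedy rule has $\mathbb E_s\tau<\infty$ for all $s$. Optional stopping gives
$$V(s)=\max_\sigma\ \mathbb E_{\sigma,s}\,[g(X_\tau)-c\tau].\tag{3}$$
The maximum ranges over the finitely many rules with finite expected duration from every state, and the greedy rule attains it. In particular, the solution is unique.

## B Supplementary Materials for Section 3

**Proof of Proposition 4(1).** The argument adapts the exit-probability estimate in the MEC recovery proof of WWO. Let $(\mathcal R,t)$ be a lure for $\gamma$, with state set $U$.

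We claim that the patrol can reach from $t$ a state $z$ such that either $z\in G_\gamma$, or $U$ is unreachable from $z$ in $\mathcal M$. Suppose not. Outside $U$ the patrol uses all actions, so every state it reaches leads back to $U$, and hence to $t$. Then $t$ is recurrent under the patrol, and its class avoids $G_\gamma$ and intersects every target. So $\gamma$ is met almost surely, a contradiction.

Note that $z\notin U$. Fix a simple path of the patrol from $t$ to $z$. It leaves $U$, so the leak is at least $p_{\min}$.

Define a deterministic stationary policy as follows. It follows this path on the path's states. At the other states of $U$ it takes the first action of a shortest path in $\mathcal R$ to $t$. Elsewhere it is arbitrary. On $U$ it uses only actions of $\mathcal R$, and $z$ is reachable under it from all of $U$.

If all of $U$ is transient under this policy, then $B_{\mathcal M}$ is at least the mean exit time of $U$. That time is at least the reciprocal of the leak, so the leak is at least $1/B_{\mathcal M}$.

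Otherwise some recurrent class intersects $U$ and thus contains $z$. Then $U$ is reachable from $z$, so $z\in G_\gamma$, which is impossible for recurrence objectives. For Rabin objectives, the class is an EC with a transition out of $U$, so the leak is at least $p_{\mathcal M}$. ∎

**Proof of Proposition 4(2).** Say that an EC *supports* $\gamma$ if it avoids $G_\gamma$ and intersects every target. By strong connectivity, all its states are then $p_{\mathcal M}$-anchors of $\gamma$. For recurrence objectives they are also $\kappa_{\mathcal M}$-winning, as the surrounding MEC shows.

Fix a probability vector $w$ on $[d]$. Let $g(s)$ be the largest value of $\sum_{j\in I_\gamma}w_j$ over the empty goal and the goals supported by an EC containing $s$. Apply Appendix A with the true kernel. Some rule $\sigma$ is greedy along a sequence $c\to0$, and the corresponding solutions converge to $V(s):=\mathbb E_{\sigma,s}\,g(X_\tau)$. Hence
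$$V\ge g,\qquad V(s)\ge P_{s,a}V\quad\text{for all }(s,a).$$
In an EC, the successors of a state minimising $V$ also minimise it. So $V$ is constant on each EC.

The set $Z=\{V=g\}$ contains the halting states of $\sigma$. Let $\sigma'$ follow $\sigma$, halt on entering $Z$, and declare a maximising goal. By the strong Markov property, $w\cdot y(\sigma')=V(s_0)$.

Every $s\in Z$ has an action whose successors all lie in $Z$:

- If $g(s)=0$, any action works, since its successors have $0\le g\le V=0$.
- Otherwise take the EC that attains $g(s)$. On it, $V=g(s)\le g\le V$, so it lies in $Z$. Take one of its actions.

Use these actions on $Z$ and $\sigma$ elsewhere. All recurrent states of the resulting policy lie in $Z$, so $\sigma'$ has $\mathbb E\tau\le B_{\mathcal M}$.

Under any policy $\pi$, the process $V(X_i)$ is a bounded supermartingale. The run almost surely settles in an EC, on which $V$ is at least the total weight of the objectives satisfied. Thus
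$$w\cdot y(\sigma')=V(s_0)\ge w\cdot J(\pi).$$
This holds for every $w$, and there are finitely many rules. By the minimax theorem, some mixture of the rules $\sigma'$ has $y\ge J(\pi)$. ∎

## C Supplementary Materials for Section 4

**Proof of Lemma 6.** Existence and uniqueness are in Appendix A.

*Decoupling.* Fix $(s,a)$ and condition on the samples at all other states. For $x\in[0,1]$, let $V_x$ solve (1) after deleting the actions at $s$ and setting $g(s)=x$. Put $f_x:=V_x-x$. These functions are now deterministic.

By (3), each coordinate of $V_x$ is a maximum of finitely many affine functions of $x$ with slopes in $[0,1]$. So $f_x$ is continuous and non-increasing in $x$. By uniqueness, $f_{\hat V(s)}=\hat V-\hat V(s)$.

Let $x_0$ be the least $x$ with $P_{s,a}e^{f_x}\le e^{b}$, if one exists. Chernoff's bound gives
$$\mathbb P[\hat P_{s,a}f_{x_0}\ge2b]\le e^{-2nb}e^{nb}=e^{-\iota}.$$
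Outside this event, monotonicity gives $\hat P_{s,a}f_x<2b$ for all $x\ge x_0$. Hence, for every $x$,
$$\hat P_{s,a}f_x\ge2b\ \Longrightarrow\ P_{s,a}e^{f_x}>e^b.\tag{4}$$

Likewise, let $x_1$ be the greatest $x$ with $P_{s,a}e^{-f_x}\le e^{-3b}$, if one exists. Then $\mathbb P[\hat P_{s,a}f_{x_1}\le2b]\le e^{2nb}e^{-3nb}=e^{-\iota}$. Outside this event, for every $x$,
$$\hat P_{s,a}f_x\le2b\ \Longrightarrow\ P_{s,a}e^{-f_x}>e^{-3b}.\tag{5}$$
If $x_0$ or $x_1$ does not exist, the corresponding implication is trivial. Take a union bound over pairs, and substitute $x=\hat V(s)$.

For any $[0,1]$-valued $Y$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
$$\ln\mathbb Ee^{\pm Y}\le\pm\mathbb EY+\operatorname{Var}Y.\tag{6}$$

*Part 1.* Pairs played by the greedy rule satisfy the premise of (4). So $P_{s,a}e^{\hat V}\ge e^{\hat V(s)}+b$ for them. Summing this drift shows that $\mathbb E\tau<\infty$ and
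$$e^{\hat V(s_0)}\le\mathbb Ee^{g(X_\tau)}-b\,\mathbb E\tau .$$
As $\mathbb Ee^{g(X_\tau)}\le3$, we get $\hat V(s_0)\le\ln\mathbb Ee^{g(X_\tau)}-b\,\mathbb E\tau/3$. Apply (6).

*Part 2.* All pairs satisfy the premise of (5), so $P_{s,a}e^{-\hat V}\ge e^{-\hat V(s)}-3b$. Since $Y\le\hat V(X_\tau)$, optional stopping gives
$$e^{-\hat V(s_0)}\le\mathbb Ee^{-Y}+3b\,\mathbb E\tau .$$
As $\mathbb Ee^{-Y}\ge1/3$, we get $-\hat V(s_0)\le\ln\mathbb Ee^{-Y}+9b\,\mathbb E\tau$. Apply (6). ∎

**Proof of Proposition 7.** The algorithm solves at most $d(n+1)^{d+1}$ instances of (1), each specified independently of the batch it uses. So Lemma 6 holds for all of them with probability at least $1-\delta/4$. On this event, each $\sigma\in\Sigma$ has a finite expected duration $T_\sigma$.

*Certificates.* Fix $\sigma,j,\beta$, and write $y=y_j(\sigma)$. The function $\Phi(x)=\beta x+\beta^2v(x)$ maps $[0,1]$ onto $[0,\beta]$ with derivative at least $\beta/2$.

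In step 2, the greedy rule follows $\sigma$ but may halt earlier. So it collects $\beta$ with some probability $y'\le y$, and $0$ otherwise. Lemma 6(1) gives $\hat V(s_0)\le\Phi(y')\le\Phi(y)$. This proves part 1.

Lemma 6(2), applied to $\sigma$, gives $\hat V(s_0)\ge\Phi(y)-2\beta^2v(y)-9bT_\sigma$. Therefore
$$\ell_j(\sigma)\ge y_j(\sigma)-4\beta\,v(y_j(\sigma))-18\,bT_\sigma/\beta.\tag{7}$$

*Choosing the mixture.* Fix a plan as in part 2. By independent thinning, choose Bernoulli variables $\chi_j\le\mathbf 1\{j\in I_\gamma\}$ with means exactly $u_j$.

Let $\beta_j$ be the largest power of two not exceeding $\min\{1/16,\sqrt{bT/v(u_j)}\}$, with $\beta_j=1/16$ if $v(u_j)=0$. It lies in the algorithm's grid because $bT\ge1/n$. Put $\alpha_j=\beta_j/108$.

For a probability vector $w$, let $\theta_j=\lfloor nw_j\alpha_j\rfloor/n$. Any Bernoulli variables $\chi'_j$ with means $x_j$ satisfy
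$$\operatorname{Var}\sum_j\theta_j\chi'_j\le\Big(\sum_jw_j\alpha_j\sqrt{v(x_j)}\Big)^2\le\sum_jw_j\alpha_j^2v(x_j).$$
Combine both parts of Lemma 6 for $g_\theta$, taking $Y=\sum_j\theta_j\chi_j$. Rounding loses at most $d/n\le bT$. So $\sigma=\sigma_\theta$ satisfies
$$\sum_jw_j\Big[\alpha_jy_j(\sigma)+\alpha_j^2v(y_j(\sigma))-\frac{bT_\sigma}3\Big]\ge\sum_jw_j\Big[\alpha_ju_j-\alpha_j^2v(u_j)-10bT\Big].$$
By the minimax theorem, there is a single $\nu$ such that, for every $j$, the $\nu$-average of the left bracket is at least the right bracket.

*Conclusion.* Fix $j$ and drop it from the notation. Let $\bar y$ and $\bar T$ be the $\nu$-averages of $y_j(\sigma)$ and $T_\sigma$. Set
$$\Delta=\bar y-u,\qquad\psi=\frac{b\bar T}{3\alpha},\qquad\rho=\alpha v(u)+\frac{bT}\alpha.$$
Since $v$ is concave and $1$-Lipschitz, the average of $v(y_j(\sigma))$ is at most $v(u)+|\Delta|$. The choice of $\nu$ thus gives
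$$0\le\psi\le\Delta+\alpha|\Delta|+10\rho.\tag{8}$$
In particular, $\Delta\ge-11\rho$. Now average (7) at $\beta=108\alpha$, then use (8) and $\alpha\le1/1728$:
$$\begin{aligned}\ell(\nu)-u&\ge\Delta-432\alpha|\Delta|-432\rho-\psi/2\\&\ge\Delta/2-433\alpha|\Delta|-437\rho\\&\ge\min\{\Delta,0\}-437\rho\ \ge\ -448\rho.\end{aligned}$$
By the choice of $\beta$, we have $\rho=O(\sqrt{v(u)bT}+bT)$. This proves (2). ∎

## D Supplementary Materials for Section 5

**Proof of Lemma 8.** *Part 1.* Fix $s\notin G$. Modify the problem by replacing every sample at $s$ by $s$, and adding $s$ to every $Z\in\mathcal Z$. Let $W_s$ be the largest viable set of the modified problem. It is independent of the samples at $s$.

We claim that $s\in\hat W$ implies $\hat W=W_s$.

- Cutting paths at their first visit to $s$ shows that $\hat W$ is viable in the modified problem. So $\hat W\subseteq W_s$.
- Consequently, in the original problem, $s$ has a $W_s$-safe action and $W_s$-safe paths to every $Z$. Each other state of $W_s$ has a $W_s$-safe action and a $W_s$-safe path to $Z\cup\{s\}$, which extends to $Z$. So $W_s$ is viable, and $W_s\subseteq\hat W$.

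A leak of at least $b$ therefore requires a pair $(s,a)$ with $P_{s,a}(S\setminus W_s)\ge b$ whose samples all lie in $W_s$. Conditionally on $W_s$, this has probability at most $e^{-nb}=e^{-\iota}$. Sum over pairs.

*Part 2.* Let $U$ be the region's state set, and fix $Z\in\mathcal Z$. Applying accessibility repeatedly, list $U\setminus Z$ as $x_1,x_2,\dots$, with actions $a_i$ of the region such that
$$P_{x_i,a_i}\big((Z\cap U)\cup\{x_1,\dots,x_{i-1}\}\big)\ge b.$$
Except with probability $|S|e^{-\iota}$, each of these pairs has a sample in the displayed set. Then every state of $U$ has an observed path to $Z$. All pairs of a closed region are $U$-safe. After a union bound over $\mathcal Z$, the set $U$ is thus viable. ∎

**Proof of Proposition 9.** For each $(t,\gamma)$, apply Lemma 8 to $\hat{\mathcal R}_{\gamma,t}$ and to $\hat{\mathcal R}_\gamma$. In part 2 of the lemma, use one fixed region witnessing that $t$ is a $b$-anchor or $b$-winning, respectively, if there is one. The total failure probability is at most
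$$2|S|(r+1)^d\big(|S||A|+(d+1)|S|\big)e^{-\iota}\le3\delta/4.$$
Part 1 follows. Now let $b\le\lambda_{\mathcal M}$.

*Cautious continuation.* If $t$ lies in $\hat{\mathcal R}_{\gamma,t}$, then $(\hat{\mathcal R}_{\gamma,t},t)$ is promising, since observed transitions have positive probability. Its leak is below $\lambda_{\mathcal M}$, so it is not a lure. The patrol meets $\gamma$ almost surely.

*Bold continuation.* Let $t\in K$. Safe pairs in its bottom component have all their samples in that component, and paths from it to the targets stay inside it. So the component is viable for the targets together with $\{t\}$, and the cautious menu offers $\gamma$ at $t$. It therefore suffices to bound the probability of never reaching $K$.

Let $W$ be the state set of $\hat{\mathcal R}_\gamma$. Until reaching $K$, the continuation follows a deterministic stationary policy, which we extend arbitrarily to $K$. Under it, $K$ is reachable from all of $W$. So every recurrent class that intersects $W$ also intersects $K$.

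A run that never reaches $K$ must thus, almost surely, step from $W\setminus K$ to $S\setminus W$ by the time it first reaches a recurrent state. Each step does so with conditional probability below $b$, and the expected number of steps is at most $B_{\mathcal M}$. The probability is therefore at most $bB_{\mathcal M}$. ∎

## E Supplementary Materials for Section 6

**Proof of Theorem 10.** The menu is independent of the last two batches. So Propositions 7 and 9 hold together with probability at least $1-\delta$.

Rabin objectives ignore finite prefixes. If $b\le\lambda_{\mathcal M}$, following $\sigma$ and then the cautious continuation thus satisfies objective $j$ with probability at least $y_j(\sigma)\ge\ell_j(\sigma)$. The bold continuation loses at most $bB_{\mathcal M}$. Averaging over $\nu$ gives soundness.

If $\kappa\ge b$, then $\kappa$-accessibility implies $b$-accessibility. By Proposition 9(1), the plan witnessing that $u$ is achievable respects the cautious menu. Likewise, a plan witnessing weak achievability respects the bold menu. Completeness is then (2). ∎

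**Proof of Corollary 11.** For parts 1 and 2, choose $C'$ so that the error in (2) is at most $\epsilon/2$, and in part 2 also $bB_{\mathcal M}\le\epsilon/2$. The linear programme is then feasible with value at least $u_1-\epsilon/2$. Apply soundness.

For part 3, mix the two plans with weights $1-\epsilon/2$ and $\epsilon/2$. This shows that the vector
$$u'_1=(1-\epsilon/2)u_1,\qquad u'_j=q_j+\epsilon\zeta_j/2\quad(j\ge2)$$
is $(\kappa,T)$-achievable. For $j\ge2$ we have $v(u'_j)\le1-q_j$ and $\zeta_j\le1-q_j$. The assumption on $n$ gives
$$v(u_j')\,bT\le\epsilon^2\zeta_j^2/C',\qquad bT\le\epsilon^2\zeta_j/C'.$$
For large $C'$, the error in (2) is thus at most $\epsilon\zeta_j/2$ in coordinate $j\ge2$, and at most $\epsilon/2$ in coordinate $1$. The programme with $\eta=0$ is feasible with value at least $u_1-\epsilon$. Apply soundness. ∎

## F Supplementary Materials for Section 7

**Proof of Theorem 12.** All five families share one frame. A binary tree of deterministic choices, of depth $h$, leads from $s_0$ to a *fallback* $x_0$ or to one of the *stations* $x_1,\dots,x_m$. For each $I\subseteq[d]$ there is an absorbing state $z_I$, which lies in target $j$ exactly when $j\in I$. The fallback has one action, and each station has $k$ *probe* pairs.

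A family consists of a null instance and, for each of the $mk$ probes $e$, an alternative that differs only at $e$.

Let $\mu$ be the probability that the output policy enters $x_0$. For a given policy, $\mu$ does not depend on the instance. In each family we show that success requires $\mu\ge1/2$ under the null, and $\mu<1/2$ under every alternative. The two output laws are then at total variation distance at least $1/2$.

Let $N_e$ be the expected number of queries to $e$ under the null. Let $\mathrm{TV}_e$ and $\mathrm{KL}_e$ compare the null distribution at $e$ with its alternative. Coupling the answers bounds the distance by $N_e\mathrm{TV}_e$. The chain rule and Pinsker's inequality bound it by $\sqrt{N_e\mathrm{KL}_e/2}$. Hence
$$N_e\ge\frac1{2\min\{\mathrm{TV}_e,\mathrm{KL}_e\}}.$$
It suffices to show that this minimum is $O(1/R)$, and to sum over $e$. We use $\mathrm{kl}(x,x')\le(x-x')^2/v(x')$ for Bernoulli laws.

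To verify the values of $\lambda_{\mathcal M}$, note that in a promising $(\mathcal R,t)$, the state $t$ communicates with a state of each target. So there are no lures when the targets are absorbing, as in (c)–(e).

*(a)* The fallback moves to $z_{\{1\}}$ or $z_\emptyset$ with equal probability. Each station is a target state, whose probes fall to $z_\emptyset$ with probability $\lambda$ and otherwise loop. In the alternative, $e$ always loops, and its station is a $1$-anchor.

Any lure contains a falling probe and excludes $z_\emptyset$, so $\lambda_{\mathcal M}\ge\lambda$. Under the null, $J_1=\mu/2$. Under the alternative, $J_1\le1-\mu/2$ and the optimum is $1$. Here $\mathrm{TV}_e=\lambda$.

*(b)* This uses the gadget of WWO, with the fallback of (a). Each $x_i$ with $i\ge1$ is a target state and moves to a non-target $x_i'$, whose probes loop. In the alternative, $e$ returns to $x_i$ with probability $\kappa$, which makes $x_i$ a $\kappa$-anchor.

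A promising region containing $x_i'$ must contain $e$, and then its patrol wins. Any other promising region at $x_i$ has leak $1$. The values are as in (a), and $\mathrm{TV}_e=\kappa$.

*(c)* This uses the gadget of Zurek and Chen (2024), as adapted by WWO, again with the fallback of (a). Let $H=T-h\ge T/2$. Each probe at $x_i$ loops with probability $1-1/H$. On leaving, it moves to $z_{\{1\}}$ with probability $1/2-4\epsilon$, and otherwise to $z_\emptyset$. In the alternative, this probability is $1/2+4\epsilon$ at $e$.

The optimality gap is $4\epsilon(1-\mu)$ under the null, and at least $4\epsilon\mu$ under the alternative. Here $\mathrm{KL}_e=O(\epsilon^2/H)$.

*(d)* The fallback moves to $z_{\{1\}}$ with probability $1-4\epsilon$, and otherwise to $z_\emptyset$. Let $L\ge1$ be the largest integer with $6\cdot2^L\le B$. Each probe at $x_i$ falls to $z_\emptyset$ with probability $\xi$, and otherwise enters that station's ladder of $L$ rungs. Each rung moves up or returns to $x_i$ with equal probability, and the top leads to $z_{\{1\}}$. Thus $B_{\mathcal M}\le h+3\cdot2^L\le B$.

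Choose $\xi$ so that $\xi/(\xi+(1-\xi)2^{-L})=8\epsilon$. Then every station has value $1-8\epsilon$, and $\xi\le16\epsilon\,2^{-L}=O(\epsilon/B)$. In the alternative, $e$ never falls, so its station is $\frac12$-winning and has value $1$. The gaps are as in (c), and $\mathrm{TV}_e=\xi$.

*(e)* Take $d=2$. The fallback moves to $z_{\{2\}}$ with probability $q+\zeta$, and otherwise to $z_\emptyset$. Probes loop as in (c). On leaving, they move to $z_{\{1,2\}}$ with probability $q-\zeta$, and otherwise to $z_{\{1\}}$. In the alternative, this probability is $x'=q-\zeta+8\epsilon\zeta$ at $e$. In every instance $J_1=1-\mu$.

Under the null, $J_2=q+\zeta(2\mu-1)$, so exact feasibility requires $\mu\ge1/2$. Under the alternative, the optimum is $1/(2-8\epsilon)\ge1/2+2\epsilon$, so success requires $\mu<1/2$. Since $x'\in[1/2,q]$, we have $v(x')\ge(1-q)/2$, and therefore
$$\mathrm{KL}_e\le\frac{128\,\epsilon^2\zeta^2}{H(1-q)}.\qquad∎$$
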